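# Optimal Hermite sparsity of quantities of interest in lognormal diffusion, and recovery by weighted $\ell_1$-minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how sparse the polynomial chaos (PC) expansion of a scalar output of a lognormal diffusion problem can be. The domain is smooth and has dimension $d\le3$, and the source is smooth. The log-coefficient is a Matérn field with any variance, any correlation length and smoothness $\alpha>0$, where $\alpha\le 3$ if $d=3$. In wavelet coordinates, point values, point gradients and smooth averages of the solution have $n$-term Hermite approximations converging at every rate below $2\alpha/d+1/2$. The rate previously available, inherited from the solution, is $\alpha/d$. Weighted $\ell_1$-minimization attains the new rates in the number of non-adapted random samples, drawn from an explicit density. For nonnegative sources, and for point values or nonnegative averages, we also prove two lower bounds. No choice of Gaussian coordinates gives a rate above $2\alpha/d+1/2$. Selecting the basis from an algebraically decaying *a priori* estimate of product form gives at most half of that rate.

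**Keywords:** Compressive sampling; Polynomial chaos; Weighted $\ell_1$-minimization; Lognormal coefficient; Matérn field; Uncertainty quantification

## 1. Introduction

An uncertainty study of a partial differential equation is usually aimed at a few numbers, such as a pressure at a well or a flux through a wall. Such a quantity of interest (QOI) is a function $Q(\Xi)$ of independent random inputs $\Xi=(\Xi_j)$, with PC expansion
$$Q(\Xi)=\sum_\nu c_\nu\psi_\nu(\Xi).$$
When few coefficients are significant, compressive sampling recovers them from few runs of a deterministic solver [2].

Peng, Hampton and Doostan [1] proposed to assist this recovery with *a priori* estimates of $|c_\nu|$. These estimates define a diagonal matrix $W$ in the problem
$$\min_z\|Wz\|_1\quad\text{subject to}\quad\|\Psi z-\mathbf u\|_2\le\epsilon, \tag{1}$$
where $\Psi$ and $\mathbf u$ contain samples of the basis and of $Q$. In their elliptic example the QOI is a point value. Its weights come from a product-form bound [3] on the $H^1_0$ norms of the coefficients of the whole solution. They observed that this bound misjudges some coefficients of degrees two and three. They also found that (1) tolerates the mismatch better than least squares on the indices that the bound selects, and they suggested extending the method to Hermite expansions. These observations raise two questions. How sparse is the QOI itself? How much is lost by trusting a product-form estimate?

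Existing sparsity theory is mainly a theory of the solution. Affine coefficients are treated in [4, 5] and lognormal coefficients in [6, 7, 9]. The closest results to ours are [7, 8]. For a Matérn field of smoothness $\alpha$ in wavelet coordinates, they give every $n$-term rate below $\alpha/d$ in $L^2(\Omega;H^1_0)$. Bounded functionals inherit this rate, and to our knowledge no better rate has been published for them. Compressive sampling guarantees [10, 11, 12] likewise rest on summability that is assumed, inherited from the solution, or deduced from holomorphy. They need coefficients in $\ell_p$ with $p\le1$, which [7, 8] provide only when $\alpha>d/2$.

In this work we show that the correct exponent for a QOI is
$$\gamma_*=\frac{2\alpha}{d}+\frac12 .$$
Let the domain and source be smooth, and let $d\le2$, or $d=3$ and $\alpha\le3$.

* Point values, point gradients and smooth averages have every $n$-term rate below $\gamma_*$ (Theorem 3.1). Their coefficients lie in some $\ell_p$ with $p<1$, however rough the field is. For the exponential covariance, $\alpha=1/2$, the limiting rate rises from $1/4$ to $1$ when $d=2$, and from $1/6$ to $5/6$ when $d=3$.
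* For nonnegative sources, and for point values or nonnegative averages, $\gamma_*$ cannot be exceeded in any Gaussian coordinates (Theorem 4.1). This includes rotations chosen to enhance sparsity, as in [18].
* For the same problems, a basis selected by an algebraically decaying product-form estimate gives at most the rate $\gamma_*/2$ (Corollary 4.2). With the same estimate used as a damped weight, and a suitable sampling density, (1) gives every rate below $\gamma_*$ (Theorem 5.1).

Adjoint arguments are known to double rates for discretization errors [13], and weak truncation errors show a similar doubling [14]. The difficulty here is to control all polynomial degrees at once. An elliptic regularity constant is paid once per degree, and for a lognormal coefficient this constant is unbounded. We therefore use regularity only below a random local length scale. Above that scale we use a theorem of Schild, Rao and Srivastava [15] on electrical networks, whose constant does not depend on the conductances. We also borrow smooth atoms [16], the tree counting of cluster expansions, derivatives of bounded order in each variable [6, 7], and coherence-optimal sampling [17].

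Section 2 states the problem and the tools. Section 3 proves the sparsity theorem, and Section 4 proves the lower bounds. Section 5 treats weighted $\ell_1$-minimization.

## 2. Problem Statement and Solution Approach

### 2.1. PDE formulation

Let $\mathcal D\subset\mathbb R^d$, $d\in\{1,2,3\}$, be a bounded connected $C^\infty$ domain, and let $f\in C^\infty(\bar{\mathcal D})$. We consider
$$-\nabla\cdot(e^{b}\nabla u)=f\ \text{ in }\mathcal D,\qquad u=0\ \text{ on }\partial\mathcal D .$$
Here $b$ is the centered stationary Gaussian field with spectral density proportional to $(l_c^{-2}+|\xi|^2)^{-\alpha-d/2}$.

Apply the square root of the covariance operator to the Meyer basis of $L^2(\mathbb R^d)$. This gives
$$b=\sum_{j\ge1}\Xi_j\varphi_j,\qquad \varphi_j(x)=2^{-\alpha l}\Phi_j(2^lx-m), \tag{2}$$
with independent standard Gaussian $\Xi_j$. Each $j$ has a level $l\ge0$ and a position $m\in\mathbb Z^d$. We enumerate by increasing $2^l+|m|$, so that $j\lesssim(2^l+|m|)^{d+1}$.

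The Fourier transforms of the Meyer wavelets are smooth and compactly supported away from the origin. Hence the $\Phi_j$ form a bounded set of Schwartz functions. All their moments vanish, except for those coming from the scaling functions at level $0$. See [8] for a periodic version of (2).

The QOI is $Q=G(u)$. We call $G$ *admissible* if there are $x_0\in\bar{\mathcal D}$ and smooth vector fields $F_n$ on $\bar{\mathcal D}$ such that
$$G(v)=\lim_n\int_{\mathcal D}F_n\cdot\nabla v,\qquad \|F_n\|_{L^1}\le C,\qquad|\nabla^iF_n(x)|\le C_i|x-x_0|^{-d-i}\quad(i\ge0). \tag{3}$$
The limit is required for all $v\in C^1(\bar{\mathcal D})$ that vanish on $\partial\mathcal D$. The main examples are:

* $G(v)=\int gv$ with $g\in C^\infty(\bar{\mathcal D})$. Take a fixed smooth $F$ with $-\nabla\cdot F=g$.
* $G(v)=v(x_0)$ with $x_0\in\mathcal D$. Mollify the gradient of the fundamental solution of $-\Delta$.
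* $G(v)=\partial_iv(x_0)$ with $x_0\in\bar{\mathcal D}$. Multiply the $i$th unit vector by mollifiers supported in $\mathcal D$ and shrinking to $x_0$.

### 2.2. Polynomial chaos expansion

Let $\psi_n$ be the orthonormal Hermite polynomials. For a finitely supported multi-index $\nu$, put $\psi_\nu(\Xi)=\prod_j\psi_{\nu_j}(\Xi_j)$ and $c_\nu=\mathbb E[Q\psi_\nu]$. Suppose that $c\in\ell_p$ with $p<1$, and let $\mathcal C$ index its $n$ largest entries. Stechkin's inequality gives
$$\|c_{\mathcal C^c}\|_2\le\|c\|_p\,n^{1/2-1/p},\qquad\|c_{\mathcal C^c}\|_1\le\|c\|_p\,n^{1-1/p}. \tag{4}$$

### 2.3. A weighted projection

Balls are centered in $\bar{\mathcal D}$ unless stated otherwise, and functions are considered on their intersection with $\bar{\mathcal D}$. We write $tB$ for a concentric dilate of $B$, and $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(\mathcal D;\mathbb R^d)$. For a noninteger $s>0$ and a ball $B$ of radius $R$, let
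$$\|F\|_{s,B}=\sum_{i\le\lfloor s\rfloor}R^i\sup_B|\nabla^iF|+R^s\,[\nabla^{\lfloor s\rfloor}F]_{C^{s-\lfloor s\rfloor}(B)} .$$

For $b\in C^s(\bar{\mathcal D})$, let $\Pi$ be the orthogonal projection onto $\{e^{b/2}\nabla v:v\in H^1_0(\mathcal D)\}$. Thus $\Pi F=e^{b/2}\nabla v$, where $\nabla\cdot(e^b\nabla v)=\nabla\cdot(e^{b/2}F)$. Adding a constant to $b$ does not change $\Pi$.

The interior and boundary Schauder estimates [19, Ch. 5] therefore take the following form. Let $B=B(z,R)$ with $R\le R_0(\mathcal D)$, and suppose $\|b-b(z)\|_{s,2B}\le A$. Then
$$\|\Pi F\|_{s,B}\le C(A,s,\mathcal D)\left(R^{-d/2}\|\Pi F\|_{L^2(2B)}+\|F\|_{s,2B}\right). \tag{5}$$
Taking $R\asymp(1+\|b\|_{C^s})^{-1/\min(s,1)}$ shows that the norm of $\Pi$ on $C^s(\bar{\mathcal D})$ is at most polynomial in $\|b\|_{C^s}$.

Put $U=e^{b/2}\nabla u$. Then $U=\Pi(e^{-b/2}F_f)$ for any smooth $F_f$ with $-\nabla\cdot F_f=f$. If $u'$ is the solution for $b+\phi$, the field $U'=e^{b/2}\nabla u'$ satisfies $U'+\Pi((e^\phi-1)U')=U$. For $G(v)=\langle F,\nabla v\rangle$ and $\phi$ small in $C^s$, it follows that
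$$Q(b+\phi)=\sum_{i\ge0}(-1)^i\left\langle\big((e^\phi-1)\Pi\big)^i\tilde F,\,U\right\rangle,\qquad\tilde F=e^{-b/2}F. \tag{6}$$

The Neumann series for $U'$ converges in $C^s$. Hence, for admissible $G$, the derivatives $D^nQ(b)$ are limits of those given by (6) along the fields in (3). Their norms on $C^s$ are at most $C_ne^{C\|b\|_{C^s}}$. By Fernique's theorem they have all moments when $s<\alpha$. This justifies the Gaussian integrations by parts below.

We also use the following result.

**Theorem 2.1** (Schild, Rao and Srivastava [15]). *Consider a connected graph with $n\ge2$ vertices and arbitrary positive conductances $c_e$. Let $\Gamma$ be the orthogonal projection onto the space of vectors $\big(\sqrt{c_e}\,(v(e^+)-v(e^-))\big)_e$, where $v$ ranges over functions on the vertices. Then the entrywise absolute value $|\Gamma|$ has spectral norm at most $C\log^2n$, with $C$ universal.*

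## 3. Sparse PC expansion of the QOI

Define
$$p_*=\max\left\{\frac d{d+2\alpha},\ \frac{d-1}{d+\alpha}\right\}.$$
If $d\le2$, or $d=3$ and $\alpha\le3$, then $1/p_*-1/2=\gamma_*$.

**Theorem 3.1.** *Let $d\le3$ and $\alpha>0$, let $G$ be admissible, and use the coordinates (2). For each $p\in(p_*,1)$ there is $\delta\in(0,1]$ such that, for every integer $r\ge16/(p\delta)$,*
$$\sum_\nu(\omega_\nu|c_\nu|)^p<\infty,\qquad\omega_\nu=\prod_{j:\,\nu_j>0}\left(j^{\delta/2}\nu_j^{1/4}\right)^{\min(\nu_j,r)}. \tag{7}$$
*In particular, the best $n$-term error of $Q$ in $L^2(\Omega)$ is $O(n^{-\gamma})$ for every $\gamma<1/p_*-1/2$.*

The proof occupies this section. Fix $0<s<\beta<\alpha$, with $s$ noninteger, such that
$$p(d+2s)>d,\qquad p(d+s)>d-1. \tag{8}$$
Put $q=p/(1-p)$. The first inequality in (8) says that $sq>d/2$.

### 3.1. Atoms

For each $h=2^{1-l}\operatorname{diam}\mathcal D$, $l\ge0$, choose a maximal $h/4$-separated subset of $\bar{\mathcal D}$. A *cell* $J$ is a ball $B(x_J,h_J)$ with such a center and radius. It is *interior* if it is contained in $\mathcal D$, and a *boundary cell* otherwise.

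An *atom* on $J$ is a function $g$ on $\bar{\mathcal D}$, supported in $J$, with $|\nabla^ig|\le h_J^{-i}$ for $0\le i\le\lceil\alpha\rceil$. If $J$ is interior, we also require $g$ to be orthogonal to the polynomials of degree less than $\alpha$.

**Lemma 3.2.** *There are $\delta\in(0,1]$, numbers $\theta_{jJ}\ge0$ and atoms $g_{jJ}$ on $J$ such that $\varphi_j=\sum_J\theta_{jJ}g_{jJ}$ on $\bar{\mathcal D}$ and*
$$\sum_j(j^\delta\theta_{jJ})^p\lesssim h_J^{\beta p},\qquad\sum_Jj^\delta\theta_{jJ}h_J^{-\beta}\lesssim1. \tag{9}$$

*Proof.* Cut $\Phi_j$ off smoothly to $\{|x|<2^i\}$. Unless it comes from a scaling function, restore its vanishing moments of degree less than $\alpha$, using fixed bumps in the unit ball that are dual to the monomials. Differences of consecutive cutoffs give $\Phi_j=\sum_{i\ge0}\Phi_j^{(i)}$. The $i$th term is supported in $\{|x|<2^i\}$ and has these vanishing moments. Its $C^{\lceil\alpha\rceil}$ norm is $O(2^{-Ai})$ for every $A$.

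Discard the corresponding piece of $\varphi_j$ if its support misses $\bar{\mathcal D}$. Otherwise it is $O(2^{-\alpha l-Ai})$ times an atom on a cell of radius comparable to $\min(2^{i-l},1)$, again for every $A$. Pieces of scaling functions are assigned to a largest cell, where no moments are required. Pieces with the same $j$ and $J$ are added.

For given $J$, $l$ and $i$, there are $O(2^{id})$ possible positions $m$, and they satisfy $j\lesssim2^{(d+1)(l+i)}$. Choose $\delta\le(\alpha-\beta)/(d+1)$. Then $j^\delta$ times the amplitude of a piece is $O(2^{-\beta l-Ai})$ for every $A$. Since $2^{-l}\lesssim h_J$, both bounds follow by summing geometric series. ∎

### 3.2. A local length scale

Let $t_j^2=(32/p)\log(1+j)$. For a finitely supported sequence $k$ of nonnegative integers, define
$$\Omega_k=\{\lfloor|\Xi_j|/t_j\rfloor=k_j\text{ for all }j\},\qquad T=2+\|k\|_2 .$$
By the Borel–Cantelli lemma, these events partition the probability space up to a null set.

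We fix $k$ until Section 3.6. A small constant $c_0\in(0,1)$ will be chosen later. Constants implied by $\lesssim$ do not depend on $k$, on $c_0$, or on the point of $\Omega_k$.

**Lemma 3.3.** *There is a positive function $\rho$ on $\bar{\mathcal D}$, depending only on $k$ and $c_0$, with Lipschitz constant $1/100$, such that*
$$c_0T^{-C}\lesssim\rho\le c_0T^{-1/2},\qquad\int_{\mathcal D}\rho^{-d/2}\lesssim c_0^{-d/2}\,T^{3/2}. \tag{10}$$
*On $\Omega_k$ we have $\|b\|_{C^s}\lesssim T$, and $\|b-b(x)\|_{s,B(x,50\rho(x))}\lesssim1$ for all $x\in\bar{\mathcal D}$.*

*Proof.* Let $s'=(s+\beta)/2$ and $E_J=h_J^{-s'}\sum_jk_jj^\delta\theta_{jJ}$. By (9) and Schur's test,
$$E_J\lesssim Th_J^{\beta-s'},\qquad\sum_JE_J^2\lesssim T^2 .$$
On $\Omega_k$ we have $|\Xi_j|\lesssim(1+k_j)j^\delta$. Hence $b=\sum_Jb_J$, where $b_J$ is $O(h_J^{s'}(1+E_J))$ times an atom on $J$. Cells of one level have bounded overlap, so $\|b\|_{C^s}\lesssim T$.

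Call $J$ *active* if $E_J>1$. Active cells satisfy $h_J\gtrsim T^{-1/(\beta-s')}$. Define
$$\rho(x)=\frac1{100}\min\left\{c_0T^{-1/2},\ \min_{J\text{ active}}\Big(\frac{h_J}{E_J}+\operatorname{dist}(x,J)\Big)\right\}.$$
The pointwise bounds in (10) follow.

The sum of the inactive $b_J$ is bounded in $C^s$. If an active $J$ meets $B=B(x,50\rho(x))$, the definition of $\rho$ gives $50\rho(x)\le h_J/E_J$. Therefore $\|b_J-b_J(x)\|_{s,B}\lesssim h_J^{s'}$. Each level has boundedly many such cells, which proves the local bound on $b$.

Finally, let $\sigma=2d/3$, so that $\sigma<d$ and $\sigma\le2$. For each active cell, integrate separately over $2J$ and its complement. This gives
$$\int_{\mathcal D}\rho^{-\sigma}\lesssim c_0^{-\sigma}T+\sum_{J\text{ active}}\big(h_J^{d-\sigma}E_J^\sigma+1\big)\lesssim c_0^{-\sigma}T^2 .$$
Hölder's inequality completes the proof. ∎

For small $c_0$, estimate (5) now holds with a uniform constant on every ball $B(z,R)$ with $R\le25\rho(z)$.

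Choose a maximal family of disjoint balls $B(x_I,\rho_I/5)$, where $\rho_I=\rho(x_I)$, and set $I=B(x_I,\rho_I)$. The balls $\frac12I$ cover $\bar{\mathcal D}$, and the balls $10I$ have bounded overlap. Let $(\chi_I)$ be a partition of unity on $\bar{\mathcal D}$, with $\chi_I$ supported in $I$ and $|\nabla^i\chi_I|\lesssim\rho_I^{-i}$.

Write $I\sim I'$ if $10I$ meets $10I'$. Each ball has boundedly many such neighbors, all of comparable radius. With $\rho_*=\min\rho$, there are $O(\rho_*^{-d})$ balls, and $\sum_I\rho_I^{d/2}\lesssim\int\rho^{-d/2}$.

### 3.3. Interaction between distant balls

Set $M_{I'I}=0$ if $I\sim I'$. Otherwise set
$$M_{I'I}=(\rho_I\rho_{I'})^{-d/2}\sup\left\{\langle V,\Pi V'\rangle:\ |V|\le1_{3I},\ |V'|\le1_{3I'}\right\}.$$
The contrast of the coefficient may be exponentially large in $T$. The next lemma shows that this costs only a power of $\log T$.

**Lemma 3.4.** *On $\Omega_k$, $\|M\|_{\ell_2\to\ell_2}\lesssim\Lambda:=\log^2(1/\rho_*)$.*

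*Proof.* We approximate $\Pi$ by the projection of a network. Let $h\ll\tau\le\rho_*$ and $\sigma=\min(s,1/2)$. Take $I\not\sim I'$, and $V,V'$ as above.

*Smoothing.* Extend $V$ by zero outside $\mathcal D$ and mollify it at scale $\tau$. The result $V_\tau$ satisfies $|V_\tau|\le1_{4I}$. Since $V'$ vanishes on $8I$, (5) gives $\|\Pi V'\|_{s,4I}\lesssim\rho_*^{-d/2}$. Move the mollifier onto $\Pi V'$, and treat the boundary strip of width $\tau$ separately. We obtain
$$|\langle V-V_\tau,\Pi V'\rangle|\lesssim\rho_*^{-C}\tau^\sigma .$$

*Discretization.* Use the Kuhn triangulation of the grid $h\mathbb Z^d$. Call a node *free* if it lies in $\mathcal D$ at distance more than $2\sqrt d\,h$ from $\partial\mathcal D$. Let $\Pi_h$ be the orthogonal projection onto the fields $e^{b/2}\nabla v_h$, where $v_h$ is continuous, piecewise linear, and zero at all other nodes.

Write $\Pi V_\tau=e^{b/2}\nabla v$. By (5), this field has $C^\sigma$ norm $O(\tau^{-C})$. Also, $b$ varies by $O((h/\rho_*)^\sigma)$ over distances $O(h)$. Let $v_h$ interpolate $v$ at the free nodes. Then $e^{b/2}\nabla(v-v_h)$ is $O(\tau^{-C}h^\sigma)$ outside a boundary strip of width $O(h)$. Inside the strip it is $O(\tau^{-C})$, because $v=0$ on $\partial\mathcal D$. The range of $\Pi_h$ lies in that of $\Pi$, so
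$$\|(\Pi-\Pi_h)V_\tau\|_{L^2}\le\|e^{b/2}\nabla(v-v_h)\|_{L^2}\lesssim\tau^{-C}h^\sigma .$$
Choose $\tau$, and then $h$, as sufficiently large fixed powers of $\rho_*$. Then
$$\langle V,\Pi V'\rangle=\langle\Pi_hV_\tau,V'\rangle+O(\rho_*^{2d}).$$

*The network.* On a Kuhn simplex, $\partial_iv_h$ is the difference quotient along one edge parallel to the $i$th axis. Merge the non-free nodes into one vertex, delete loops, and identify parallel edges. The axis-parallel edges then form a connected graph with $O(h^{-d})$ vertices, and
$$e^{b/2}\nabla v_h=\sum_e\sqrt{c_e}\,\big(v_h(e^+)-v_h(e^-)\big)Y_e .$$
Here $c_e>0$ is chosen so that $\|Y_e\|_{L^2}=1$. For each $i$, the $i$th components of the fields $Y_e$ have disjoint supports. Thus the $Y_e$ are orthonormal, and so are their componentwise absolute values $Y_e^+$. Moreover $\Pi_h=\sum_{e,e'}\Gamma_{ee'}Y_e\otimes Y_{e'}$.

Let $L_{eI}=\rho_I^{-d/2}\langle1_{4I}(1,\dots,1),Y_e^+\rangle$. Bessel's inequality and bounded overlap give $\|L\|\lesssim1$. Entrywise, we have shown that
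$$M\le L^{\mathsf T}|\Gamma|L+O(\rho_*^d).$$
Since $M$ has $O(\rho_*^{-d})$ rows, Theorem 2.1 finishes the proof. ∎

### 3.4. Fields with one singular point

The products in (6) concentrate near small atoms. We follow the point of concentration with an *anchor* $x\in\bar{\mathcal D}\cup\{\infty\}$.

For a field $F\in C^s(\bar{\mathcal D})$ supported in $I$, let $\|F\|_{I,x}$ be the least constant $c$ for which

* **(a)** $|\langle F,V\rangle|\le c\,\rho_I^{d/2}\|V\|_{s,I}$ for all $V$;
* **(b)** $\|F\|_{s,B(z,R)}\le c\,\rho_I^{-d/2}(\rho_I/R)^{d+s}$ whenever $R\le\min(\rho_I,|z-x|/2)$.

Note that $\|F\|_{I,x}\le\|F\|_{I,\infty}\lesssim\rho_I^{d/2}\|F\|_{s,I}$. These norms are invariant under $L^2$-normalized dilations. In the next two proofs we may therefore rescale so that $\rho_I=1$.

**Lemma 3.5.** *If $I'\sim I$, then $\|\chi_{I'}\Pi F\|_{I',x}\lesssim\|F\|_{I,x}$. Otherwise, $\|\chi_{I'}\Pi F\|_{I',\infty}\lesssim M_{I'I}\|F\|_{I,x}$.*

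*Proof.* Assume $\|F\|_{I,x}=1$.

*Neighboring balls.* Let $I'\sim I$ and $\rho_I=1$. By (a), (5) and $\|\Pi\|_{L^2\to L^2}\le1$,
$$|\langle\chi_{I'}\Pi F,V\rangle|\le\|\Pi(\chi_{I'}V)\|_{s,I}\lesssim\|V\|_{s,I'} .$$
This proves (a) for $\chi_{I'}\Pi F$.

For (b), a covering argument reduces the claim to $\|\Pi F\|_{s,B}\lesssim R^{-d-s}$, where $B=B(z,R)$, $z\in3I'$ and $16R\le\min(1,|z-x|)$. Let $V$ be supported in $2B$ with $\|V\|_{L^2}=1$. Let $\zeta$ be a smooth cutoff equal to $1$ on $B(x,R)$ and supported in $B(x,2R)$. Take $\zeta=0$ instead if $x=\infty$ or if $B(x,2R)$ misses $I$.

By (b), $|F(y)|\lesssim\min(1,|y-x|)^{-d-s}$. Hence $\|(1-\zeta)F\|_{L^2}\lesssim R^{-d/2-s}$. Since $V$ vanishes on $B(x,4R)$, (5) gives $\|\zeta\Pi V\|_{s,I}\lesssim R^{-d/2-s}$. Together with (a), these bounds give
$$|\langle F,\Pi V\rangle|\le|\langle(1-\zeta)F,\Pi V\rangle|+|\langle F,\zeta\Pi V\rangle|\lesssim R^{-d/2-s}.$$
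Thus $\|\Pi F\|_{L^2(2B)}\lesssim R^{-d/2-s}$. Also $\|F\|_{s,2B}\lesssim R^{-d-s}$ by (b), so (5) proves the claim.

*Distant balls.* Suppose that $V$ vanishes on $10I$, and let $t(z)$ be the distance from $z$ to the sphere $\partial(3I)$. Put $H=\sup_{3I}t^d|\Pi V|$, which is finite by (5). Applying (5) on $B(z,t(z)/4)$ gives $H\lesssim H^{1/2}\|\Pi V\|_{L^1(3I)}^{1/2}$. One more application of (5) yields
$$\|\Pi V\|_{s,I}\lesssim\rho_I^{-d}\|\Pi V\|_{L^1(3I)} .$$
For $I'\not\sim I$, use this estimate first on $I'$, and then on $I$ after applying (a):
$$\|\chi_{I'}\Pi F\|_{I',\infty}\lesssim\rho_{I'}^{-d/2}\sup_{|V'|\le1_{3I'}}\langle F,\Pi V'\rangle\lesssim(\rho_I\rho_{I'})^{-d/2}\sup_{|V'|\le1_{3I'}}\|\Pi V'\|_{L^1(3I)}=M_{I'I}.\qquad∎$$

Write $\rho_J=\rho(x_J)$. Call a cell *fine* if $h_J\le\rho_J$, and *coarse* otherwise. If $J$ meets $I$, then $\rho_J\asymp\rho_I$ in the fine case and $\rho_I\lesssim h_J$ in the coarse case.

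Set $\kappa_J(x)=1$ for coarse cells. For fine cells set
$$\kappa_J(x)=\Big(\frac{\rho_J}{h_J}\Big)^s\Big(1+\frac{\min(|x-x_J|,\rho_J)}{h_J}\Big)^{-e_J},$$
where $e_J=d+2s$ for interior cells and $e_J=d+s$ for boundary cells.

**Lemma 3.6.** *Let $g$ be an atom on a cell $J$ that meets $I$. There is $x'\in\{x,x_J\}$, determined by $x$ and $J$, such that $\|gF\|_{I,x'}\lesssim\kappa_J(x)\|F\|_{I,x}$.*

*Proof.* Assume $\rho_I=1$ and $\|F\|_{I,x}=1$. For coarse $J$, take $x'=x$ and use the product rule.

For fine $J$, write $h=h_J$ and $R=\min(|x-x_J|,\rho_J)$. If $R\le8h$, again take $x'=x$. The product rule costs a factor $h^{-s}\asymp\kappa_J(x)$.

If $R>8h$, take $x'=x_J$. On $B=B(x_J,R/2)$, condition (b) gives $\|F\|_{s,B}\lesssim R^{-d-s}$. Therefore $\|F\cdot V\|_{s,B}\lesssim R^{-d-s}\|V\|_{s,I}$, and
$$|\langle gF,V\rangle|\lesssim h^dR^{-d-s}\|V\|_{s,I}.$$
If $J$ is interior, we may first subtract the Taylor polynomial of $F\cdot V$ of degree $\lfloor s\rfloor$ at $x_J$. This gains a factor $(h/R)^s$. In both cases (a) holds for $gF$ with constant $O(\kappa_J(x))$.

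If a ball $B(z,R')$ with $R'\le|z-x_J|/2$ meets $J$, then $R'\le h$ and the ball lies in $B$. On it, $gF$ has norm $O(R^{-d-s})$. Thus (b) holds with constant $O((h/R)^{d+s})$, which is $O(\kappa_J(x))$ because $R\lesssim1$. ∎

The exponent $d+2s$ is the source of the rate $\gamma_*$. One $s$ comes from the cancellation in $F$, and the other from the cancellation in $g$.

### 3.5. Summation over all degrees

A *letter* is a triple $a=(j,i,J)$ with $1\le i\le r$ and $\theta_{jJ}>0$. The index $i$ distinguishes repeated derivatives in the same variable. Put $\vartheta_a=j^\delta\theta_{jJ}$ and $\phi_a=\vartheta_ag_{jJ}$. For a finite set $S$ of letters, let
$$D_S=D^{|S|}Q(b)\big((\phi_a)_{a\in S}\big).$$

**Proposition 3.7.** *If $c_0$ is small enough, there are numbers $\pi_S>0$, depending on $k$ but not on the point of $\Omega_k$, such that*
$$\sum_S\frac{3^{|S|}|D_S|}{\pi_S}\le e^{CT}\quad\text{on }\Omega_k,\qquad\sum_S\pi_S^q\le\exp(CT^{7/4}).$$
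*The constants $c_0$ and $C$ do not depend on $k$.*

*Proof. Step 1: weights for single letters.* Let $\ell_J=\max(\rho_J,h_J)$. For every ball $I$ and anchor $x$,
$$\sum_{a:\ J\cap I\ne\emptyset}(\vartheta_a\kappa_J(x))^p\,\ell_J^{-sp}\lesssim1. \tag{11}$$
To see this, consider the cells of one radius $h$. Boundedly many coarse ones meet $I$. A ball of radius $R\ge h$ meets $O((R/h)^d)$ cells, of which $O((R/h)^{d-1})$ are boundary cells. By (8) and (9), the level contributes $O(h^{(\beta-s)p})$, and these contributions are summable.

Define
$$v_a(x)=(\vartheta_a\kappa_J(x))^{1-p}\,\ell_J^{sp}.$$
The summand in (11) equals both $\vartheta_a\kappa_J(x)/v_a(x)$ and $v_a(x)^q\ell_J^{-sq}$.

Say that $a$ is *attached* to $x$ if $J$ is fine and $|x-x_J|<\rho_J$. If it is not, then $v_a(x)=v_a(\infty)$. We claim that
$$\sum_{a\text{ attached to }x}v_a(x)^q\lesssim(c_0T^{-1/2})^{sq},\qquad\sum_av_a(\infty)^q\lesssim c_0^{-d/2}T^{3/2}. \tag{12}$$

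The first bound follows from (11), since only boundedly many balls $I$ are involved. In the second sum, fine letters contribute $\lesssim\sum_I\rho_I^{sq}\lesssim\int\rho^{-d/2}$. The letters on a coarse cell $J$ contribute $\lesssim h_J^{sq}\lesssim h_J^{sq-d/2}\int_J\rho^{-d/2}$, because $\rho\lesssim h_J$ on $J$. Sum over cells and levels, using $sq>d/2$, and apply (10).

*Step 2: the first estimate.* Take $F$ to be one of the fields in (3). By (3), (5) and Lemma 3.3,
$$\sum_I\|\chi_I\tilde F\|_{I,x_0}+\sum_I\|U\|_{s,I}\le e^{CT}, \tag{13}$$
uniformly over these fields. Here $C$ may depend on $c_0$.

By (6), $D_S$ is a signed sum over the ordered partitions of $S$. Hence, for $|S|=n$,
$$|D_S|\le\sum\big|\langle\phi_{a_n}A_n\cdots\phi_{a_1}A_1\tilde F,\,U\rangle\big|,$$
where the sum runs over the orderings of $S$ and over $A_i\in\{\mathrm{Id},\Pi\}$.

Expand $\tilde F=\sum_I\chi_I\tilde F$, and expand each $\Pi$ as $\sum_{I'}\chi_{I'}\Pi$. Every partial product is now supported in one ball. Give it an anchor by starting from $x_0$ and following Lemmas 3.5 and 3.6. Let $x_i$ be the anchor just before multiplication by $\phi_{a_i}$. It is $x_0$, or $\infty$, or the center of the cell of an earlier letter.

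Consider all partial products with $n$ letters that end in the ball $I$, allowing arbitrary sequences of letters. Divide the anchored norm of each by $\prod_{i\le n}v_{a_i}(x_i)$, and call the sum of these quotients $y^{(n)}_I$. The two lemmas and (11) give
$$y^{(n+1)}_{I'}\lesssim\sum_{I\sim I'}y^{(n)}_I+\sum_IM_{I'I}\,y^{(n)}_I .$$
By Lemma 3.4, $\|y^{(n)}\|_2\le(C_1\Lambda)^n\|y^{(0)}\|_2$, with $C_1$ independent of $k$ and $c_0$.

Define
$$\pi_S=(6C_1\Lambda)^{|S|}\max\prod_iv_{a_i}(x_i).$$
The maximum is over all orderings of $S$ and all choices of anchors of the three kinds listed above. Condition (a) and (13) now give
$$\sum_{|S|=n}\frac{3^n|D_S|}{\pi_S}\le2^{-n}e^{CT}.$$
Sum over $n$. Fatou's lemma extends the bound to the limit in (3).

*Step 3: the second estimate.* Let $\lambda=(6C_1\Lambda)^q$. Since $\Lambda\lesssim\log^2(T/c_0)$, the first bound in (12) lets us fix $c_0$, independently of $k$, so that
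$$\sup_x\sum_{a\text{ attached to }x}\lambda\,v_a(x)^q\le1/e .$$

For each $S$, take a maximizing ordering and maximizing anchors, and form a forest on $S$ as follows. If $x_i$ is the center of an earlier letter and $a_i$ is attached to $x_i$, make that letter the parent of $a_i$. Otherwise make $a_i$ a root. Then $\pi_S^q$ is the product of the vertex weights $\lambda v_{a_i}(x_i)^q$. A root either has weight $\lambda v_a(\infty)^q$, or is attached to $x_0$ and has weight $\lambda v_a(x_0)^q$.

Let $f_n$ be the supremum, over roots, of the total weight of the trees of height at most $n$, omitting the weight of the root. The children of a vertex form a set, and $\prod(1+z_a)\le\exp\sum z_a$ for $z_a\ge0$. Therefore $f_0=1$ and $f_{n+1}\le\exp(f_n/e)$, so $f_n\le e$ for all $n$.

The roots also form a set. Consequently, by (12),
$$\sum_S\pi_S^q\le\exp\Big(1+e\lambda\sum_av_a(\infty)^q\Big)\le\exp\big(C\,T^{3/2}\log^{2q}T\big)\le\exp(C'T^{7/4}).\qquad∎$$

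The exponent $7/4$ is less than $2$, so Gaussian tails can absorb this bound.

### 3.6. Proof of Theorem 3.1

Given $\nu$, let $\mu_j=\min(\nu_j,r)$. Gaussian integration by parts gives
$$c_\nu=\sqrt{\frac{(\nu-\mu)!}{\nu!}}\ \mathbb E[\partial^\mu Q\ \psi_{\nu-\mu}],\qquad\frac{(\nu-\mu)!}{\nu!}\le\prod_{\nu_j>0}\Big(\frac e{\nu_j}\Big)^{\mu_j}.$$

We use the inequality $|\psi_n(t)|\le e^{t^2/4}$ [20]. Only variables with $\mu_j=r$ occur in $\psi_{\nu-\mu}$. If $k_j=0$, then on $\Omega_k$ we have $e^{\Xi_j^2/4}\le(1+j)^{8/p}\le(2j)^{\delta r/2}$. Put
$$X_k=1_{\Omega_k}\prod_{k_j>0}e^{\Xi_j^2/4}.$$
Since $\sqrt{2e}<3$, we obtain
$$\omega_\nu|c_\nu|\le\Big(\prod_{\nu_j>0}\nu_j^{-\mu_j/4}\Big)\,3^{|\mu|}\sum_k\mathbb E\Big[X_k\,|\partial^\mu Q|\prod_jj^{\delta\mu_j}\Big].$$

For fixed $\mu$, the $p$th powers of the first factor have sum over $\nu$ at most $1$, because $\sum_{n\ge r}n^{-rp/4}\le1$.

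By multilinearity, $\partial^\mu Q\prod_jj^{\delta\mu_j}$ is the sum of $D_S$ over the sets $S=\{(j,i,J_{j,i}):i\le\mu_j\}$, with all choices of the cells $J_{j,i}$. Different $\mu$ give different sets. Subadditivity of $t\mapsto t^p$, Hölder's inequality and Proposition 3.7 now yield
$$
\begin{aligned}
\sum_\nu(\omega_\nu|c_\nu|)^p&\le\sum_k\sum_S\big(3^{|S|}\,\mathbb E[X_k|D_S|]\big)^p\\
&\le\sum_k\Big(\mathbb E\Big[X_k\sum_S\frac{3^{|S|}|D_S|}{\pi_S}\Big]\Big)^p\Big(\sum_S\pi_S^q\Big)^{1-p}\\
&\le\sum_k(\mathbb EX_k)^p\exp(CT^{7/4}).
\end{aligned}
$$

Since $\mathbb Ee^{3\Xi_j^2/8}=2$, we have $\mathbb EX_k\le\prod_{k_j>0}2e^{-k_j^2t_j^2/8}$. Also $\exp(CT^{7/4})\le C'2^{\|k\|_2^2}$. The last sum is therefore at most
$$C'\prod_j\Big(1+\sum_{n\ge1}2^{1+n^2}(1+j)^{-4n^2}\Big)<\infty .$$
This proves (7), and (4) gives the rate. ∎

The same computation shows that $\sum_k\mathbb P(\Omega_k)e^{CT}<\infty$ for every $C$.

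**Remark 3.1.** The proof uses (2) only through Lemma 3.2, so it also covers nonstationary Gaussian expansions that satisfy that lemma. For $d=3$ and $\alpha>3$, wavelets cut by the boundary limit the estimate, and the theorem gives every rate below $\alpha/2+1$. We do not claim that this is optimal.

## 4. Lower bounds in arbitrary Gaussian coordinates

Now let $b=\sum_j\Xi_j\varphi_j$ be any representation of the same field by independent standard Gaussian variables. It may be the Karhunen–Loève expansion, a rotation of (2), or a redundant expansion. For $Y\in L^2(\Omega)$, define the matrix
$$H(Y)_{ij}=\mathbb E[Y(\Xi_i\Xi_j-\delta_{ij})].$$
The degree-two part of $Y$ has squared norm $\frac12\|H(Y)\|_{\rm HS}^2$.

**Theorem 4.1.** *Let $d\le3$ and $\alpha>0$, and let $f\ge0$, $f\not\equiv0$. Let $G(v)=v(x_0)$ with $x_0\in\mathcal D$, or let $G$ be integration against a smooth, nonnegative, nonzero function. There is $c>0$, independent of the representation, such that for all $n\ge1$,*
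$$\operatorname{rank}H(Y)\le2n\quad\Longrightarrow\quad\|Q-Y\|_{L^2(\Omega)}\ge c\,n^{-\gamma_*}.$$
*This applies to every $n$-term Hermite expansion, and to every square-integrable function of $n$ linear combinations of the $\Xi_j$.*

*Proof. Step 1: the Hessian.* Let $z$ be the adjoint solution, which is the Green function when $G$ is a point value. Put $Z=e^{b/2}\nabla z$. For an average, $Z=\Pi\tilde F$, and we may choose any $x_0\in\mathcal D$ in (3).

By (13) and Lemma 3.5, the fields $\Pi(e^{-b/2}F_n)$ have $C^s$ norm at most $e^{CT}$ outside any fixed neighborhood of $x_0$. They therefore converge uniformly there to $Z$, and the suprema of $|Z|$ and $|U|$ there have all moments. For $\phi$ supported away from $x_0$, (6) gives
$$D^2Q(\phi,\phi)=2\langle\phi Z,\Pi(\phi U)\rangle-\langle\phi Z,\phi U\rangle. \tag{14}$$

Fix a boundary point, with inner unit normal $\mathbf e$. Both $u$ and $z$ are positive supersolutions that vanish on the boundary. The boundary point lemma holds for divergence-form equations with Hölder coefficients [21]. Thus $U$ and $Z$ are almost surely positive multiples of $\mathbf e$ at that point.

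It follows that the continuous function
$$\Sigma(x)=\mathbb E\big[2(\mathbf e\cdot Z)(\mathbf e\cdot U)-Z\cdot U\big](x)$$
is bounded below by a positive constant on some ball $B_0\Subset\mathcal D\setminus\{x_0\}$. Fix $\chi\in C_c^\infty(B_0)$ equal to $1$ on a cube $K_0$.

*Step 2: oscillating perturbations.* Let $\mathcal T$ be the space of real trigonometric polynomials with period cell $K_0$ and frequencies within $\tau R$ of $\pm R\mathbf e$, where $\tau<1/2$. Take $g\in\mathcal T$ with $\|g\|_{L^2(K_0)}=1$, and let $\tilde g\in\mathcal T$ solve $\partial_{\mathbf e}\tilde g=g$. Then
$$\|\tilde g\|_{L^2(\mathcal D)}+\|\nabla\tilde g-g\mathbf e\|_{L^2(\mathcal D)}\lesssim\tau+1/R .$$

Fix $b$ and a continuous field $V$ with compact support in $\mathcal D$. We claim that
$$\sup_g\|\Pi(gV)-g(\mathbf e\cdot V)\mathbf e\|_{L^2}\to0\qquad\text{as }\tau\to0,\ R\to\infty. \tag{15}$$
The left side is at most $C\sup|V|$. By density and linearity, it suffices to treat two kinds of fields.

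* Let $V=e^{b/2}\zeta\mathbf e$ with $\zeta\in C_c^\infty(\mathcal D)$. Then $gV$ is within $O(\tau+1/R)$ of $e^{b/2}\nabla(\zeta\tilde g)$, which $\Pi$ fixes.
* Let $V=e^{-b/2}V_0$ with $V_0\in C_c^\infty(\mathcal D)$ and $V_0\perp\mathbf e$. The field $X=\partial_{\mathbf e}(\tilde gV_0)-\mathbf e\,\nabla\cdot(\tilde gV_0)$ is divergence-free, so $\Pi(e^{-b/2}X)=0$. Moreover $\|X-gV_0\|_{L^2}=O(\tau+1/R)$.

This proves (15). Apply it with $V=\chi U$ in (14), and use dominated convergence. Uniformly in $g$,
$$\mathbb E\,D^2Q(\chi g,\chi g)=\int\chi^2g^2\,\Sigma+o(1).$$
For a fixed small $\tau$ and all large $R$, this is at least a positive constant.

*Step 3: eigenvalues.* The Cameron–Martin space of $b$ consists of the restrictions of $H^{\alpha+d/2}(\mathbb R^d)$, and it embeds in $C^s$. In any representation, therefore, $\chi g=\sum_jy_j\varphi_j$, where $y$ depends linearly on $g$ and $\|y\|_2\lesssim R^{\alpha+d/2}$.

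Integration by parts gives $H(Q)_{ij}=\mathbb E\,D^2Q(\varphi_i,\varphi_j)$. Hence
$$y^{\mathsf T}H(Q)y\gtrsim R^{-2\alpha-d}\|y\|_2^2$$
on a space of dimension $\dim\mathcal T\asymp R^d$.

Choose $R\asymp n^{1/d}$ so that this dimension is at least $3n$. The space then meets the kernel of $H(Y)$ in dimension at least $n$. Thus
$$\|H(Q)-H(Y)\|_{\rm HS}\gtrsim n^{1/2}R^{-2\alpha-d}\asymp n^{-\gamma_*}.$$

For an $n$-term expansion, $H(Y)$ has at most $2n$ nonzero entries. For a function of $n$ linear combinations, its range lies in the span of their coefficient vectors. ∎

The estimate used in [1, 3] has the form $\bar c_\nu=C\frac{|\nu|!}{\nu!}\prod_je^{-g_j\nu_j}$. When $e^{-g_j}\asymp j^{-t}$, it satisfies the hypothesis of the next result. We write $\mathbf 1_j$ for the $j$th unit multi-index.

**Corollary 4.2.** *Under the assumptions of Theorem 4.1, let an a priori estimate satisfy $\bar c_{\mathbf 1_j}\gtrsim j^{-t}$ and $\bar c_{\mathbf 1_i+\mathbf 1_j}\lesssim(ij)^{-t}$ for some $t>0$. Let $\mathcal C$ index its $n$ largest values. Then every Hermite expansion $Y$ supported on $\mathcal C$ satisfies*
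$$\|Q-Y\|_{L^2(\Omega)}\gtrsim n^{-\gamma_*/2}.$$

*Proof.* Some $\mathbf 1_j$ with $j\le n+1$ lies outside $\mathcal C$. Hence $\mathbf 1_i+\mathbf 1_j\in\mathcal C$ implies $ij\lesssim n$. Every nonzero entry of $H(Y)$ then lies in one of the first $O(\sqrt n)$ rows or columns. Thus $\operatorname{rank}H(Y)\lesssim\sqrt n$, and Theorem 4.1 applies. ∎

## 5. Weighted $\ell_1$-minimization

We return to the coordinates (2). Fix $p\in(p_*,1)$ and $\eta\in(0,1)$. Take $\delta$ from Theorem 3.1, and an integer $r\ge16/(p\delta\eta)$.

### 5.1. Setting the basis, samples and weights

For a sample size $N$, use the basis indexed by
$$\mathcal A=\{\nu:\omega_\nu\le N^{1/p}\}.$$
Following the coherence-optimal strategy of [17], let
$$\Theta(\xi)=\max_{\nu\in\mathcal A}|\psi_\nu(\xi)|,\qquad K^2=\mathbb E\,\Theta(\Xi)^2 .$$
Draw $\xi^{(1)},\dots,\xi^{(N)}$ independently, with density $\Theta^2/K^2$ relative to the Gaussian measure. This density involves finitely many variables and uses no values of $Q$. In (1), set
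$$\Psi(i,\nu)=\frac{K\,\psi_\nu(\xi^{(i)})}{\sqrt N\,\Theta(\xi^{(i)})},\qquad\mathbf u_i=\frac{K\,Q(\xi^{(i)})}{\sqrt N\,\Theta(\xi^{(i)})},\qquad\epsilon=N^{1/2-1/p}.$$

Let $\bar c_\nu\ge0$ be any *a priori* estimates. We use the damped weights of [1],
$$w_\nu=(\bar c_\nu+\epsilon_w)^{-\lambda},\qquad0\le\lambda\le1 .$$
The damping $\epsilon_w>0$ is chosen so that at most $n=\lfloor N^{1-\eta}\rfloor$ of the estimates on $\mathcal A$ exceed it.

### 5.2. Theoretical recovery

We use two standard results on the restricted isometry constants $\delta_m$ of $\Psi$.

* **[22, Theorem 4.3].** Consider $P$ orthonormal functions bounded by $K$, sampled independently from their orthogonality measure. If $N\ge CK^2m\log^3m\log P$, then the normalized sampling matrix has $\delta_m\le1/5$ with probability at least $1-P^{-c\log^3m}$.
* **[23, Theorem 6.13].** If $\delta_{4n}\le1/5$, then for all $h$ and all $|\mathcal S|\le2n$,
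$$\|h_{\mathcal S}\|_2\le\frac{\|h_{\mathcal S^c}\|_1}{4\sqrt{2n}}+C\|\Psi h\|_2. \tag{16}$$

**Theorem 5.1.** *Under the assumptions of Theorem 3.1, and with the choices of Section 5.1, the following holds with probability at least $1-C/N$. Every minimizer $\hat c$ of (1) satisfies*
$$\Big\|Q-\sum_{\nu\in\mathcal A}\hat c_\nu\psi_\nu\Big\|_{L^2(\Omega)}\le C\,N^{-(1-\eta)(1/p-1/2)} .$$
*The constant does not depend on $N$, $\bar c$, $\epsilon_w$ or $\lambda$. In particular, every rate below $\gamma_*$ is attainable if $d\le2$, or $d=3$ and $\alpha\le3$.*

*Proof.* We may assume that $N$ is large. Write $\omega_\nu=\prod_j\omega_j(\nu_j)$, with $\omega_j(0)=1$.

*Size of the basis.* We have $\sum_{m\ge1}\omega_j(m)^{-4/\delta}\lesssim j^{-2}$, so $\sum_\nu\omega_\nu^{-4/\delta}<\infty$. Hence $P=|\mathcal A|\lesssim N^{4/(p\delta)}$. Counting indices of degree one gives $P\ge N^2$.

*Coherence.* By the definition of $\mathcal A$ and independence,
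$$K^2\le N^{\eta/2}\prod_j\mathbb E\max_{m\ge0}Y_{jm},\qquad Y_{jm}=\psi_m(\Xi_j)^2\,\omega_j(m)^{-p\eta/2}.$$
Since $Y_{j0}=1$,
$$\max_mY_{jm}\le1+\sum_{1\le m<r}Y_{jm}^r+\sum_{m\ge r}Y_{jm}.$$
By the choice of $r$, the right side has expectation $1+O(j^{-4})$. Thus $K^2\lesssim N^{\eta/2}$.

The functions $K\psi_\nu/\Theta$ are orthonormal for the sampling measure and bounded by $K$. Therefore $\delta_{4n}\le1/5$, except with probability $O(1/N)$.

*Feasibility.* By (7),
$$\mathbb E\|\Psi c_{\mathcal A}-\mathbf u\|_2^2=\sum_{\nu\notin\mathcal A}c_\nu^2\lesssim N^{-2/p}.$$
By Markov's inequality, $c_{\mathcal A}$ is feasible for (1), except with probability $O(1/N)$.

*Error.* Let $h=\hat c-c_{\mathcal A}$, so that $\|\Psi h\|_2\le2\epsilon$. Let $\mathcal S\subset\mathcal A$ consist of the indices of the $n$ largest entries of $c_{\mathcal A}$, together with the indices where $\bar c_\nu>\epsilon_w$.

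After multiplication by $\epsilon_w^\lambda$, the weights are at most $1$ everywhere and at least $1/2$ outside $\mathcal S$. Minimality of $\hat c$ thus gives
$$\tfrac12\|h_{\mathcal S^c}\|_1\le\|h_{\mathcal S}\|_1+2\|c_{\mathcal A\setminus\mathcal S}\|_1 .$$
By (16), $\|h_{\mathcal S}\|_1\le\frac14\|h_{\mathcal S^c}\|_1+C\sqrt n\,\epsilon$. Together with (4), this yields $\|h\|_1\lesssim n^{1-1/p}+\sqrt n\,\epsilon$.

Apply (16) once more, to the $2n$ largest entries of $h$. The remaining entries have $\ell_2$ norm at most $\|h\|_1/\sqrt{2n}$. Hence $\|h\|_2\lesssim n^{1/2-1/p}+\epsilon$. Adding the truncation error completes the proof. ∎

**Remark 5.1** (Weighted $\ell_1$-minimization vs. least squares). In the setting of Corollary 4.2, least squares on at most $N$ indices chosen by the estimate has rate at most $\gamma_*/2$. If $d\le2$, or $d=3$ and $\alpha\le3$, problem (1) with the same estimate has every rate below $\gamma_*$. This proves, for lognormal diffusion, a separation of the kind observed numerically in [1]. Theorem 5.1 includes $\lambda=0$, so it does not assert that weights improve on the exponent of standard $\ell_1$-minimization.

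**Remark 5.2** (The mean). Add to $\hat c_0$ the average of the residual $Q-\sum\hat c_\nu\psi_\nu$ over $N$ fresh Gaussian samples. Conditionally on successful recovery, the root mean square error for $\mathbb EQ$ is at most $N^{-1/2}$ times the bound in Theorem 5.1. In the same range of $d$ and $\alpha$, this gives every rate below $2\alpha/d+1$.

## 6. Conclusion

We considered lognormal Matérn diffusion with a smooth source on a smooth domain, with $d\le2$, or $d=3$ and $\alpha\le3$. Point values, point gradients and smooth averages have sparse Hermite approximations of every rate below $2\alpha/d+1/2$, and weighted $\ell_1$-minimization attains these rates from non-adapted samples. Under the sign conditions of Theorem 4.1, this exponent is optimal over all Gaussian coordinates, and truncation by an algebraic product-form estimate loses at least half of it.

The recovery result counts exact evaluations of $Q$ at samples from the density of Section 5.1. It does not include the cost of spatial discretization or of solving (1). The endpoint rate, domains with corners, and the optimal exponent for $d=3$ and $\alpha>3$ are not settled here.
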